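# NONPARAMETRIC ESTIMATION OF $\mathbb P(X<Y)$ FROM $N$ NOISY MEASUREMENTS TAKEN IN $k$ ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\theta=\mathbb P(X<Y)$ when $N$ measurements with independent additive errors may be allocated among subjects, with repetition, in $k$ rounds. The error densities are known and regular, for instance Laplace or normal. For densities on $[0,1]$ with positive Hölder exponents $\alpha_1,\alpha_2$, the rate $N^{-1/2}$ is attainable if $\alpha_1+\alpha_2>1/(2^{k+1}-2)$. It is missed by a power of $N$ under the reverse strict inequality, for large Hölder radius. On the Fourier class used in earlier work, the minimax rate is $N^{-s/(2s+1/(2^k-1))}$, where $s$ measures the smoothness of the law of $X-Y$. With unlimited rounds, $f_X$ in a Fourier ball and $f_Y$ arbitrary, we find the minimax risk with its exact constant.

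**Keywords.** Measurement error, replicated measurements, sequential design, minimax risk, ROC curve.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences with unknown densities $f_X$ and $f_Y$. We call these variables *subjects*. The quantity to be estimated is
$$\theta:=\mathbb P(X<Y).\tag1$$
The $i$-th measurement of $X_j$ or $Y_j$ returns
$$X'_{j,i}=X_j+\zeta_{j,i}\qquad\text{or}\qquad Y'_{j,i}=Y_j+\eta_{j,i}.\tag2$$
The errors are independent of each other and of the subjects, and have known densities $g_\zeta$ and $g_\eta$.

At most $N$ measurements may be made, and recruiting a subject costs nothing else. A *$k$-round design* makes the measurements in $k$ batches, each chosen from the results of the earlier batches and from independent randomization. The value $k=\infty$ means that there is no limit on the number of batches. For a class $\mathfrak C$ of pairs $(f_X,f_Y)$, put
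$$R_k(N,\mathfrak C)=\inf_{\text{design},\,\hat\theta}\ \sup_{\mathfrak C}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}.$$

The number $\theta$ is the area under the ROC curve (Bamber [1]) and the reliability in the stress–strength model (Kotz et al. [13]). Its deconvolution has been studied with one measurement per subject. Coffin–Sukhatme [6] examined the bias of the Mann–Whitney statistic, Dattner [7] obtained minimax estimators for supersmooth errors, and Trong et al. [19] treated compactly supported errors. For Laplace errors, Trong–Nguyen [18] proved a polynomial rate with exponent below $1/12$. In that design, rates slower than $N^{-1/2}$ are unavoidable even for a distribution function (Dattner et al. [8]).

Repeated measurement has been studied for one population. For a threshold probability, Gordy–Juneja [12] and Broadie et al. [4] proposed fixed and sequential allocations. Giles–Haji-Ali [10] reached error $\epsilon$ at cost $O(\epsilon^{-5/2})$ without adaptation and $O(\epsilon^{-2}\log^2\epsilon)$ with it. Lee–Valiant [14] solved the problem for coins whose biases stay away from the threshold. Wang et al. [20] compared offline and online estimation of quantiles. Recent preprints treat a threshold probability under a local mass condition [21], convex nested expectations [22] and Wasserstein loss [23].

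Here we ask how much smoothness, and how many rounds, are needed to recover the error-free rate for $\theta$. To our knowledge, the two-sample threshold in Theorem 2.1, the exponents for general $k$ in Theorem 2.2, and the exact constant in Theorem 2.3 are new. We do not claim the order $N^{-1/2}\log N$ itself, which is attained in [10].

Several tools are borrowed. Multilevel sums with screening come from [10], extrapolation across levels from Lemaire–Pagès [15], and unbiased random truncation from Rhee–Glynn [17]. Our batch sizes follow the grid of Perchet et al. [16]. The reduction to a single subject is in the spirit of [14], and random-sign alternatives go back to Bickel–Ritov [2]. The stopping boundary behind Theorem 2.3 appears in Breiman [3] and Davis [9].

We write $h^{\mathcal F}(t)=\int e^{itx}h(x)\,dx$ and $Z=X-Y$. The letter $\xi$ denotes a standard normal variable, independent of everything else, with density $\phi$. Constants in $\lesssim$ and $\asymp$ may depend on the error densities, the class and $k$, but not on $N$.

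## 2. MAIN RESULTS

Both error densities satisfy the following assumption throughout.

**(E)** The density $g$ is absolutely continuous and has mean zero. The functions $x$ and $\psi(x)=-g'(x)/g(x)$ have finite moments of all orders under $g$.

The Laplace, normal and logistic densities satisfy (E). The transform $g^{\mathcal F}$ may have zeros and may decay arbitrarily fast. Let $I_\zeta=\mathbb E\psi(\zeta)^2$, and put
$$\nu_k=\frac1{2^k-1}.$$

For $0<\alpha_1,\alpha_2\le1$, let $\mathfrak H_{\alpha_1,\alpha_2,L}$ consist of the pairs of densities that vanish outside $[0,1]$ and satisfy, on $\mathbb R$,
$$|f_X(x)-f_X(y)|\le L|x-y|^{\alpha_1},\qquad |f_Y(x)-f_Y(y)|\le L|x-y|^{\alpha_2}.$$

**Theorem 2.1** Assume (E). Let $1\le k<\infty$ and $L\ge L_0$, where $L_0$ is an absolute constant.

(i) If $\alpha_1+\alpha_2>\nu_k/2$, then $R_k(N,\mathfrak H_{\alpha_1,\alpha_2,L})\asymp N^{-1/2}$.

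(ii) If $\alpha_1+\alpha_2<\nu_k/2$, then $R_k(N,\mathfrak H_{\alpha_1,\alpha_2,L})\ge N^{-1/2+c}$ for some $c>0$ and all large $N$.

The thresholds for one, two and three rounds are $1/2$, $1/6$ and $1/14$, whatever the error law. Thus any positive Hölder smoothness permits the error-free rate after finitely many rounds. The reason is that structure at scale $\delta$ affects $\theta$ only through an $X$-subject and a $Y$-subject lying within about $\delta$ of each other. The early rounds serve to gather subjects of both samples in a common short window.

Next we consider the class of [18]. For $\beta>0$ and $C>0$, put $s=2\beta+1$ and $\|f\|_\beta=\int|f^{\mathcal F}(t)|(1+t^2)^\beta dt$, and define
$$\mathfrak F_{\beta,C}=\{(f_X,f_Y):\|f_Z\|_\beta\le C\},\qquad \mathfrak G_{\beta,C}=\{(f_X,f_Y):\|f_X\|_\beta\le C\}\subset\mathfrak F_{\beta,C}.$$
In these classes one density may be arbitrarily concentrated.

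**Theorem 2.2** Assume (E). For $1\le k<\infty$,
$$R_k(N,\mathfrak F_{\beta,C})\asymp R_k(N,\mathfrak G_{\beta,C})\asymp N^{-s/(2s+\nu_k)}.$$

Let $M$ be the supremum of $f(0)$ over continuous densities with $\|f\|_\beta\le C$. Let $a=1.3069\ldots$ be the positive root of
$$a\int_0^a e^{y^2/2}dy=e^{a^2/2}.$$

**Theorem 2.3** Assume (E). Then
$$\lim_{N\to\infty}\frac{\sqrt N}{\log N}\,R_\infty(N,\mathfrak G_{\beta,C})=\frac{aM}{2s\sqrt{I_\zeta}}.$$
Moreover, $R_\infty(N,\mathfrak F_{\beta,C})\asymp N^{-1/2}\log N$.

The limit does not depend on the errors in the second sample. For the standard Laplace density, $I_\zeta=1$. The number $a$ is Davis's best constant in the inequality $\mathbb E|W_\tau|\le a\,\mathbb E\sqrt\tau$ for Brownian motion [9], and the optimal design stops on the boundary $\pm a\sqrt t$.

## 3. CONCLUSIONS

For known errors satisfying (E), we have located the Hölder smoothness at which $k$ rounds recover the rate $N^{-1/2}$. We have also determined the rate on $\mathfrak F_{\beta,C}$ for every $k$, and the exact sequential risk on $\mathfrak G_{\beta,C}$.

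We have not settled the boundary case $\alpha_1+\alpha_2=\nu_k/2$, the exact exponent below it, or the constant on the whole of $\mathfrak F_{\beta,C}$.

## 4. PROOFS

The *cost* of a procedure is its number of measurements. The upper bounds rest on two lemmas. The first replaces the errors by normal ones, exactly in expectation.

**Lemma 1** Let $\lambda>1/I_\zeta$. For all large $r$ there is a randomized rule that measures a subject $X$ in one batch, at a random cost $T$, and returns $G=\sqrt rX+e$ and a weight $\omega$. The triple $(e,\omega,T)$ is independent of $X$, and
$$\mathbb E[\omega\varphi(e)]=\mathbb E\varphi(\xi)\quad\text{for all bounded }\varphi,\qquad \mathbb ET\le\lambda r.$$
All moments of $e$ and $T/r$ are bounded in $r$. The modulus $|\omega|$ is nonrandom and tends to $1$, and the law of $e$ tends to that of $\xi$ in total variation.

We call $(G,\omega)$ an *$r$-reading*. The same construction applies to $Y$.

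**Proof.** Integration by parts gives $\mathbb E\varphi'(\zeta)=\mathbb E\varphi(\zeta)\psi(\zeta)$ for smooth bounded $\varphi$ with bounded derivative. Hence there is a smooth $\tilde\psi$, bounded with its derivatives and arbitrarily close to $\psi/I_\zeta$ in $L^2(g_\zeta)$, such that $\mathbb E\tilde\psi(\zeta)=0$ and $\mathbb E\tilde\psi'(\zeta)=1$.

For $t$ measurements with mean $\bar X'$, put $\mu_t=\bar X'+t^{-1}\sum_i\tilde\psi(X'_i-\bar X')$. Taylor's formula gives
$$t(\mu_t-X)=\sum_{i\le t}\tilde\psi(\zeta_i)+\varrho_t,\qquad |\varrho_t|\lesssim|\bar\zeta|\Big|\sum_{i\le t}(\tilde\psi'(\zeta_i)-1)\Big|+t\bar\zeta^2.\tag3$$
All moments of $\varrho_t$ are therefore bounded in $t$.

Take $\mathbb E\tilde\psi(\zeta)^2<\lambda'<\lambda$ and $t=\lceil\lambda'r\rceil$. Then $\sqrt r(\mu_t-X)$ has bounded moments and a centred normal limit of variance $v<1$. After adding $\sqrt{1-v}\,\xi$, it has a density $p_r$ that tends to $\phi$ in the Schwartz topology.

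Let $(\chi_j)_{j\ge0}$ be a smooth even dyadic partition of unity, with $\chi_j$ supported in $|t|\le2^{j+1}$. Let $e_j$ be $\sqrt r$ times the mean of $\lceil4^{j+1}r\operatorname{Var}\zeta\rceil$ errors. Its characteristic function $\varphi_j$ has modulus at least $1/2$ on the support of $\chi_j$, and each derivative of $\varphi_j$ is bounded uniformly in $j,r$. Define real functions $q_j$ by
$$q_j^{\mathcal F}=\chi_j(\phi-p_r)^{\mathcal F}/\varphi_j.$$
Then $\phi=p_r+\sum_jq_j*\operatorname{Law}(e_j)$. For each $p$, the sum $\sum_j2^{jp}\int(1+|x|)^p|q_j|$ is bounded and tends to $0$ as $r\to\infty$.

Put $\omega_r=1+\sum_j\|q_j\|_1$. With probability $1/\omega_r$, use the estimator with error density $p_r$ and set $\omega=\omega_r$. With probability $\|q_j\|_1/\omega_r$, use the $j$-th scaled sample mean, add an independent variable $U$ with density $|q_j|/\|q_j\|_1$, and set $\omega=\omega_r\operatorname{sign}q_j(U)$. All the assertions follow. ∎

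**Lemma 2** Let $X$ have a bounded density, and let $\delta=r^{-1/2}\le1$. Let $d(x)=|x-z|$, or let $d(x)=\operatorname{dist}(x-z,2\mathbb Z)$ and $X\in[0,1]$. A subject can be *screened* with $O(r)$ measurements and given a weight $\Pi\ge0$, with $\mathbb E[\Pi\mid X]=1$, in either of the following ways. The costs stated include one reading of order $r$ when $\Pi>0$.

(a) In $k-1$ rounds, with $w=\delta^{1-\nu_k}$, so that $\mathbb E[\Pi^2\mid X]\lesssim1+d(X)^2/w^2$ and the expected cost is $\lesssim w/\delta^2$.

(b) Sequentially, for any $B\ge1$, so that $\mathbb E[\Pi^2\mid X]\le1+O(B^{-2})(1+r\,d(X)^2)$ and the expected cost is $\lesssim B\sqrt r$.

The same holds for a pair of subjects, with $Z$ in place of $X$.

**Proof.** Draw a uniform variable $U$ on $[0,1]$. At stage $j$ take $t_j$ fresh measurements, with mean $\bar X_j$. Continue if
$$U\le p_j:=\min\Big(1,\min_{i\le j}w_i^2/d(\bar X_i)^2\Big).$$
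With $l$ the last stage, put $\Pi=1\{U\le p_l\}/p_l$. Then $\mathbb E[\Pi\mid X]=1$ and
$$\mathbb E[\Pi^2\mid X]\le1+2\sum_j\big(d(X)^2+\operatorname{Var}\zeta/t_j\big)/w_j^2.$$
Since $\int\min(1,w_j^2/x^2)dx=4w_j$, the probability of surviving stage $j$ is $\lesssim w_j$.

For (a), take $w_j=\delta^{(1+\nu_k)(1-2^{-j})}$ and $t_j=\lceil w_j^{-2}\rceil$, with stages $1\le j<k$. Then $w_0=1$, $w_{k-1}=w$, $w_k=\delta$, and $w_{j-1}/w_j^2=w/\delta^2$ for every $j\le k$.

For (b), take $t_j=2^j\le r$ and $w_j=Bt_j^{-1/2}(r/t_j)^{1/4}$, and sum the geometric series. ∎

**Smoothed versions of $\theta$.** Let
$$D(x)=e^{-x^2/2}\int_0^xe^{y^2/2}dy,\qquad\text{so that}\quad D'=1-xD.$$
At a positive critical point $D''=-D<0$. Hence $a$ is the only such point, and $|D|\le D(a)=1/a$. The function $\Psi=e^{x^2/2}D'$ is even and concave, with $\Psi(0)=1$ and $\Psi(\pm a)=0$.

Put $\kappa=\int_{-a}^a\Psi$. Let $V_0$ have density $\Psi/\kappa$ on $[-a,a]$, and let $K$ be the distribution function of $V=V_0+\xi$. Fix $m\ge1$ and coefficients with $\sum_{i=0}^mc_i=1$ and $\sum_ic_i4^{ij}=0$ for $1\le j\le m$. Define
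$$\theta_r=1-\mathbb EK(\sqrt rZ)=\mathbb EF_Z(V/\sqrt r),\qquad\theta_r^*=\sum_{i=0}^mc_i\theta_{r/4^i}.$$
On $\mathfrak F_{\beta,C}$ we take $2m+2\ge s$. Then $|1-\sum_ic_i\mathbb Ee^{i2^itV}|\lesssim|t|^s$, where $i$ in front of $2^i$ in the exponent is the imaginary unit. Fourier inversion gives
$$|\theta_r^*-\theta|\lesssim r^{-s/2}\int|f_Z^{\mathcal F}(t)||t|^{s-1}dt\lesssim r^{-s/2}.\tag4$$

Call $b$ *admissible* if $b=\tilde b*\phi$ with $|\tilde b(u)|\lesssim e^{-|u|}$. Each $2^iV$ is the sum of $\xi$ and an independent symmetric sub-Gaussian variable. Hence $\theta_r^*-\theta_{r/4}^*$ and $\theta_r^*-\theta_r$ have the form $\mathbb Eb(\sqrt rZ)$ with $b$ admissible. For the first of these, $\tilde b$ is odd, and $\int u\tilde b(u)du=0$ because $\sum_ic_i4^i=0$.

A *pair trial* for an admissible $b$ screens a pair at $z=0$, takes $2r$-readings of both members, and returns
$$\Pi\,\omega^X\omega^Y\,\tilde b\big((G^X-G^Y)/\sqrt2\big).$$
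Its mean is $\mathbb Eb(\sqrt rZ)$. If $f_Z$ is bounded, its second moment is $\lesssim r^{-1/2}$. By Lemma 2,
$$\text{variance}\times\text{expected cost}\lesssim\begin{cases}r^{\nu_k/2}&\text{in }k\text{ rounds},\\1&\text{sequentially}.\end{cases}\tag5$$
For fixed $r_0$, the terms $\theta_{r_0}$ and $\theta^*_{r_0}$ are estimated in the same way without screening, with variance $O(1/N)$ from a fixed fraction of the budget.

**The budget.** Below, all terms are estimated in parallel from different subjects, and always $r\le N^{1-c}$ for some $c>0$. It suffices to keep the expected cost below $(1-\epsilon)N$.

Indeed, by the moment bounds, no subject costs more than $N^{1-c/2}$ except with probability $O(N^{-2})$. Given the centres $z$, the costs of the screened subjects or pairs are independent, and our bounds on their means are uniform in $z$. The costs of any subjects used to produce the centres are also independent. Chernoff's inequality shows that the total exceeds $N$ with probability $O(N^{-2})$. In that event we stop before exceeding the budget and report $1/2$. Otherwise we truncate the estimate to $[0,1]$.

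**Proof of Theorem 2.1(i).** The lower bound holds even for error-free observations, by the usual two-point argument.

For the upper bound, decrease the exponents so that $\gamma:=\alpha_1+\alpha_2$ lies in $(\nu_k/2,\nu_k)$. Fix $r$, and put $\delta=r^{-1/2}$ and $w=\delta^{1-\nu_k}$. Note that $\delta/w\le\delta^{\alpha_1}$. We estimate $\theta_r^*-\theta_{r/4}^*=\mathbb Eb(Z/\delta)$.

Draw $z$ uniformly from $[0,2]$. Put $d(x)=\operatorname{dist}(x-z,2\mathbb Z)$ and $\chi(x)=(1-d(x)/w)_+$, so that $\mathbb E\chi(x)=w/2$ for every $x$. Screen $\lceil n/w\rceil$ subjects from each sample by Lemma 2(a). In round $k$, take $2r$-readings of the survivors and divide them by $\sqrt{2r}$ to get $\tilde X_i$ and $\tilde Y_j$. Let $U$ be the average over all pairs $(i,j)$ of
$$h_{ij}=\frac2w\,\Pi_i^X\omega_i^X\,\Pi_j^Y\omega_j^Y\,\chi(\tilde X_i)\,\tilde b\Big(\frac{\tilde X_i-\tilde Y_j}\delta\Big).$$
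The expected cost is $\lesssim n\delta^{-2}$.

Let $\bar f_X,\bar f_Y$ be the densities convolved with $\phi_\delta$, the density of $\delta\xi/\sqrt2$. Put $F=2\chi\bar f_X/w$. Then
$$\mathbb E[U\mid z]=\iint F(x)\,\tilde b\big((x-y)/\delta\big)\,\bar f_Y(y)\,dx\,dy,$$
and averaging over $z$ gives $\mathbb EU=\mathbb Eb(Z/\delta)$.

Write $\tilde b=A'$, where $A$ is even, decays exponentially and has integral zero. Put $A_\delta=\delta^{-1}A(\cdot/\delta)$. The function $\chi$ has integral $w$ and variation $2$ on each period, so
$$\|F(\cdot+t)-F\|_1\lesssim|t|^{\alpha_1}+|t|/w.$$
It follows that
$$|\mathbb E[U\mid z]|\le\delta\,\|A_\delta*F\|_1\,\|\delta\phi_\delta'*f_Y\|_\infty\lesssim\delta^{1+\gamma}.\tag6$$
Since $\theta_r^*\to\theta$, summing (6) over the scales gives $|\theta^*_r-\theta|\lesssim\delta^{1+\gamma}$.

Now condition on $z$. By Lemmas 1 and 2, the measure $\mathbb E[\Pi^2\omega^2;\tilde X\in dx]$ has density
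$$\lesssim\big(1+d(x)^2/w^2\big)(1+x^2)^{-1},$$
and the same holds for $Y$. Since $\int\tilde b=0$ and $\tilde b$ decays exponentially,
$$\Big|\int\tilde b\Big(\frac{x-y}\delta\Big)\bar f_Y(y)dy\Big|\lesssim\delta^{1+\alpha_2},\qquad\Big|\int\tilde b\Big(\frac{x-y}\delta\Big)\chi(x)\bar f_X(x)dx\Big|\lesssim\delta^{1+\alpha_1}\min\Big(1,\frac{w^2}{d(y)^2}\Big).$$
Put $\alpha=\min(\alpha_1,\alpha_2)$. The two Hoeffding projections of $h_{ij}$ therefore have second moments $\lesssim\delta^{2+2\alpha}/w$. Also $\mathbb Eh_{ij}^2\lesssim\delta/w$. Together with (6), this yields
$$\operatorname{Var}U\lesssim\delta^{2+2\gamma}+\frac{\delta^{2+2\alpha}}n+\frac{\delta w}{n^2}.$$

Choose $n=\delta^{-\gamma-\nu_k/2}$ and $\epsilon=\min\{\alpha,(\gamma-\nu_k/2)/2\}$. The product of the variance and the expected cost is then $\lesssim\delta^{2\epsilon}$.

Use the levels $r=4^\ell r_0$ down to $\delta\asymp N^{-1/(2+2\gamma)}$. Give each level a small constant times $N\delta^\epsilon$ measurements, which pays for a growing number of independent copies of $U$, and average the copies. The total variance is $\lesssim N^{-1}\sum\delta^\epsilon\lesssim N^{-1}$. The bias is $\lesssim N^{-1/2}$. ∎

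**Posterior densities.** The lower bounds use the following facts. Let one subject $X$ have a smooth density $f_0$ with finite Fisher information. Let $\mathcal F_t$ be generated by its first $t$ measurements, and let $\pi_t$ be its posterior density. Then
$$S_t:=\frac{\pi_t'}{\pi_t}(X)=\frac{f_0'}{f_0}(X)+\sum_{i\le t}\psi(\zeta_i),\qquad\sup\pi_t\le\int|\pi_t'|\le\mathbb E[S_t^2\mid\mathcal F_t]^{1/2}.\tag7$$
Under any design, the subjects remain independent given the data, with posterior densities of this form.

To prove Theorem 2.1(ii), we show that a design with few rounds cannot bring many well-measured subjects close together. By relabelling, we may assume that only the first $N$ subjects of each sample are used.

Fix a smooth density $f_0$ supported in $[0,1]$, positive and constant on $[1/3,2/3]$, whose score has all moments. Take $L_0$ larger than its Lipschitz constant. In this part, $f_X$ and $f_Y$ lie between $f_0/2$ and $3f_0/2$.

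Write $A\prec B$ if $\mathbb P(A>N^\epsilon B)=O(N^{-p})$ for all $\epsilon,p>0$, uniformly in the densities, the design and all indices. Such bounds hold simultaneously for polynomially many indices. If all moments of $A$ are bounded, then $A\prec1$, and also $\mathbb E[A\mid\mathcal G]\prec1$ for any $\sigma$-field $\mathcal G$.

Let $t_{i,l}$ be the number of measurements of $X_i$ in the first $l$ rounds. For an interval $\Delta$ of length $w$, put
$$J_l^X(\Delta)=\sum_{i:X_i\in\Delta}\min(1,w^2t_{i,l}),$$
and define $J_l^Y$ similarly.

**Lemma 3** Suppose that $q:=N\delta^{2+\nu_k}$ satisfies $\delta\le q\le1$. Partition $[1/3,2/3]$ into cells $\Delta$ of length $\delta$. Then, for every $k$-round design,
$$J_k^X(\Delta)+J_k^Y(\Delta)\prec1,\qquad\mathbb E\sum_\Delta J_k^X(\Delta)J_k^Y(\Delta)\le N^{o(1)}N\delta^2q^{5^{1-k}}.$$

**Proof.** Consider round $l$. Let $\pi^i$ be the posterior law of $X_i$ before this round, and put $w_i=(1+t_{i,l-1})^{-1/2}$. This law is within a constant factor of the posterior under $f_0$, so by (7) its density is $\prec1/w_i$.

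The mean of $t\ge1$ measurements is within $\prec t^{-1/2}$ of the subject. Apply Markov's inequality to the posterior probability of a larger deviation. For every fixed $\epsilon>0$ and every interval of length $w$, we obtain
$$\pi^i(\Delta)\prec\frac w{w_i}1\{\operatorname{dist}(X_i,\Delta)\le N^\epsilon w_i\}+N^{-10}.\tag8$$

We prove by induction on $l$ that, for $\delta\le w\le1$ and $1\le\lambda\le1/w$,
$$\sum_{i:w_i\ge\lambda w}\min(1,w^2t_{i,l})\,\pi^i(\Delta)\prec\lambda^{-1}+Nw^{2+\nu_l},\tag9$$
$$J_l^X(\Delta)\prec1+Nw^{2+\nu_l}.\tag{10}$$

The weights in (9) sum to at most $Nw^2$. Subjects that have not yet been measured thus contribute $\lesssim Nw^3\le Nw^{2+\nu_l}$. This proves (9) for $l=1$.

For $l>1$, divide the other subjects into $O(\log N)$ classes $w'\le w_i<2w'$, with $w'\ge\lambda w$. A member of such a class has $w'^2t_{i,l-1}\ge1/8$. By (10) for $l-1$, the number of members in an interval of length $w'$ is $\prec1+Nw'^{2+\nu_{l-1}}$. By (8), the class contributes
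$$\prec\frac w{w'}\min\big(Nw^2,\ 1+Nw'^{2+\nu_{l-1}}\big)\le\lambda^{-1}+Nw^{2+\nu_l}.$$
For the last inequality, compare $w'$ with $w^{1-\nu_l}$ and use $(1-\nu_l)(2+\nu_{l-1})=2$. This proves (9).

In (10), the subjects with $w_i<w$ contribute at most $2J_{l-1}^X(\Delta)$, where $J_0^X=0$. Given the past, the others contribute a sum of independent variables in $[0,1]$, whose mean is bounded by (9) with $\lambda=1$. Chernoff's inequality gives (10). The same bounds hold for $Y$, and the first assertion follows.

Now take $w=\delta$, and put
$$e_l=(N\delta^2)^{-1}\,\mathbb E\sum_\Delta J_l^X(\Delta)J_l^Y(\Delta),\qquad e_0=0.$$
This is a sum over pairs of subjects in the same cell. Consider first the pairs in which at least one member has $w_i\ge\lambda\delta$. By conditional independence and (9), they contribute at most $N^{o(1)}(\lambda^{-1}+q)$ to $e_l$. In every other pair, both members have $\delta^2t_{i,l-1}\ge\lambda^{-2}/2$. Therefore
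$$e_l\le N^{o(1)}(\lambda^{-1}+q)+4\lambda^4e_{l-1}.$$
The choice $\lambda=q^{-5^{1-l}}$ gives $e_l\le N^{o(1)}q^{5^{1-l}}$ by induction. ∎

**Proof of Theorem 2.1(ii).** Put $\gamma=\alpha_1+\alpha_2$. For a small $\epsilon>0$, choose $\delta$ with $1/(3\delta)$ an integer and $N\asymp\delta^{-2-2\gamma-\epsilon}$. Then $q\asymp\delta^{\nu_k-2\gamma-\epsilon}$, so Lemma 3 applies.

Fix a nonzero $\Theta\in C_c^\infty(0,1)$ and a small $c>0$. For the cell $\Delta$ with left endpoint $x_\Delta$, put
$$h_\Delta(x)=c\delta^{\alpha_1}\Theta''\Big(\frac{x-x_\Delta}\delta\Big),\qquad\tilde h_\Delta(x)=c\delta^{\alpha_2}\Theta'''\Big(\frac{x-x_\Delta}\delta\Big).$$
For signs $u_\Delta$ and $v_\Delta$, let
$$f_X=f_0\Big(1+\sum_\Delta u_\Delta h_\Delta\Big),\qquad f_Y=f_0\Big(1+\sum_\Delta v_\Delta\tilde h_\Delta\Big).$$
These pairs belong to the class. The linear terms in $\theta=\int F_Xf_Y$ vanish, and
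$$\theta=\tfrac12-c'\delta^{2+\gamma}\sum_\Delta u_\Delta v_\Delta,\qquad c'>0.$$

Let the $u_\Delta$ be independent uniform signs. Let $P_\pm$ be the laws of the data when $v=\pm u$, and let $P_0$ be the law when $v$ is an independent copy of $u$. The values of $\theta$ under $P_+$ and $P_-$ differ by a constant times $\delta^{1+\gamma}$, which exceeds $N^{-1/2}$ by a power of $N$. By Pinsker's inequality, it suffices to prove that $\mathrm{KL}(P_\pm\|P_0)\to0$. The two cases are identical, so we treat $P_+$.

Add to the final data the *label* of each subject, meaning the cell that contains it, if any. The design does not see the labels, and their law does not depend on the signs. For $X_i\in\Delta$, let $H_{i,t}$ be the posterior mean of $h_\Delta(X_i)$ under $f_0$, given the label and $t$ measurements. Put $H_i=H_{i,t_{i,k}}$.

The likelihood of $u_\Delta$ is $\prod_{X_i\in\Delta}(1+u_\Delta H_i)$. It is proportional to $1+u_\Delta m_\Delta$, where
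$$m_\Delta=\tanh\sum_{X_i\in\Delta}\operatorname{artanh}H_i.$$
Define $\tilde m_\Delta$ in the same way for $Y$, and put $\rho_\Delta=m_\Delta\tilde m_\Delta$. Then $dP_+/dP_0=\prod_\Delta(1+\rho_\Delta)$.

We claim that, for any fixed signs,
$$m_\Delta^2\prec\delta^{2\alpha_1}J_k^X(\Delta).\tag{11}$$
Integration by parts on $\Delta$, with (7), gives $|H_{i,t}|\prec\delta^{\alpha_1}\min(1,\delta\sqrt t)$. This bound holds also for the conditional moments given any earlier data.

The process $H_{i,t}/(1+u_\Delta H_{i,t})$ is the true posterior mean of $h_\Delta/(1+u_\Delta h_\Delta)$. It is thus a martingale starting at zero. Given the labels and the earlier rounds, the numbers $t_{i,l}$ are fixed, and the increments in round $l$ are independent across subjects. The conditional Marcinkiewicz–Zygmund inequality, applied in each of the $k$ rounds, yields
$$\Big|\sum_{X_i\in\Delta}\frac{H_i}{1+u_\Delta H_i}\Big|\prec\delta^{\alpha_1}J_k^X(\Delta)^{1/2}.$$
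Replacing each term by $\operatorname{artanh}H_i$ changes the sum by $O(\sum H_i^2)\prec\delta^{2\alpha_1}J_k^X(\Delta)$. Since $J_k^X(\Delta)\prec1$, this proves (11). With the analogous bound for $Y$,
$$\rho_\Delta^2\prec\delta^{2\gamma}J_k^X(\Delta)J_k^Y(\Delta)\prec\delta^{2\gamma}.$$

Let $P^\Delta$ be the law obtained from $P_+$ by making $v_\Delta$ independent of $u$. Then $dP_+/dP^\Delta=1+\rho_\Delta$, so $\mathbb E^\Delta\rho_\Delta=0$. Hence
$$\mathbb E_+\log(1+\rho_\Delta)\le\mathbb E_+\rho_\Delta=\mathbb E^\Delta\rho_\Delta^2\le2\,\mathbb E_+\rho_\Delta^2+P^\Delta(|\rho_\Delta|>1/2).$$
The last probability is $O(N^{-p})$ for every $p$. Summing over the cells and using Lemma 3, we obtain
$$\mathrm{KL}(P_+\|P_0)\le N^{o(1)}\delta^{2\gamma}N\delta^2q^{5^{1-k}}=N^{o(1)}\delta^{-\epsilon+5^{1-k}(\nu_k-2\gamma-\epsilon)}.$$
This tends to zero when $\epsilon$ is small. ∎

The lower bounds in Theorems 2.2 and 2.3 use a new base density $f_0$. It is even, smooth and positive, has finite Fisher information, satisfies $\|f_0\|_\beta<C$, and has $f_0(0)$ arbitrarily close to $M$. To obtain it, symmetrize a nearly extremal density, mix it with a small multiple of a wide normal density, and convolve with a narrow one.

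For bounded odd $h$, put $f_\vartheta=f_0(1+\vartheta h)$ and $H_t=\mathbb E[h(X)\mid\mathcal F_t]$, computed under $f_0$. Since $\|f_0h\|_\beta\lesssim\|h\|_\beta$, the density $f_\vartheta$ satisfies $\|f_\vartheta\|_\beta\le C$ when $|\vartheta|\|h\|_\beta$ is small.

A *$k$-round rule* for one subject is a bounded stopping time $\tau=t_k$, where $1\le t_1\le\dots\le t_k$, $t_1$ is constant, and $t_l$ is $\mathcal F_{t_{l-1}}$-measurable. For $k=\infty$, it is any bounded stopping time $\tau\ge1$.

**Lemma 4** Suppose that $\|f_\vartheta\|_\beta\le C$ and $|\vartheta|\|h\|_\infty\le\rho\le1/2$ for $|\vartheta|\le\vartheta_0$. Suppose also that $\mathbb EH_\tau^2\le\Lambda\,\mathbb E\tau$ for every $k$-round rule. Then
$$R_k(N,\mathfrak G_{\beta,C})^2\ge\frac{\big(\int_{-\infty}^0f_0h\big)^2}{(1-\rho)^{-2}\Lambda N+\pi^2/\vartheta_0^2}.$$

**Proof.** Fix $f_Y$, so that measurements of $Y$ are only randomization. Let $\tau_j$ be the number of measurements of $X_j$. The likelihood ratio against $\vartheta=0$ is $\prod_j(1+\vartheta H^j_{\tau_j})$. The score is a sum of the stopped martingales $H^j/(1+\vartheta H^j)$. These are orthogonal, because each measurement changes only one of them.

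Condition on the randomization and on the entire measurement sequences of the other subjects. Then $\tau_j$ is either identically zero or a $k$-round rule. The data of subject $j$ have density $1+\vartheta H_{\tau_j}\ge1-\rho$ with respect to their law under $f_0$. The $j$-th term of the Fisher information is therefore at most $(1-\rho)^{-2}\Lambda\,\mathbb E_\vartheta\tau_j$, and the total is at most $(1-\rho)^{-2}\Lambda N$.

The van Trees inequality [11] bounds the maximal squared risk for an affine function of $\vartheta\in[-\vartheta_0,\vartheta_0]$ from below by its squared slope divided by $\mathcal I+\pi^2/\vartheta_0^2$, where $\mathcal I$ bounds the Fisher information. Here the slope is $\mathbb E\int_{-\infty}^Yf_0h$. Let $f_Y$ concentrate at zero. ∎

**Proof of Theorem 2.2.** For the upper bound, telescope $\theta_T^*$ over the levels $r=4^\ell r_0\le T$, where $T\asymp N^{2/(2s+\nu_k)}$. Use $k$-round pair trials, with budgets proportional to $r^{\nu_k/4}$. By (4) and (5), the squared risk is $\lesssim T^{-s}+T^{\nu_k/2}/N$, as required.

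For the lower bound, let $Q_k(\delta)$ be the supremum over $k$-round rules of
$$\mathbb E\big[\tau\wedge\lceil\delta^{-2}\rceil;\ |X|\le\delta\big]\big/\mathbb E\tau.$$
We show that $Q_k(\delta)\lesssim\delta^{\nu_k}$ for $\delta\le1$. This is clear for $k=1$.

Two inequalities are needed. By (7) and Wald's identity given $X$, every bounded stopping time $\sigma\ge1$ satisfies
$$\mathbb E[S_\sigma^2;|X|\le w]\lesssim\mathbb E[\sigma;|X|\le w],\qquad w\le1.\tag{12}$$
Also, the bound $2|\pi_\sigma'|\le\pi_\sigma/w+w\pi_\sigma'^2/\pi_\sigma$ gives
$$\sup_{[-w,w]}\pi_\sigma\le\frac1w\int_{-w}^w\pi_\sigma+w\int_{-w}^w\frac{\pi_\sigma'^2}{\pi_\sigma}.\tag{13}$$

Let $k\ge2$, $T=\lceil\delta^{-2}\rceil$, $w=\delta^{1-\nu_k}$ and $\sigma=t_{k-1}\wedge\lceil w^{-2}\rceil$. Put $\varphi=\tau\wedge T$ if $t_{k-1}\le\lceil w^{-2}\rceil$, and $\varphi=T$ otherwise. Then $\varphi$ is $\mathcal F_\sigma$-measurable, and
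$$\tau\wedge T\le\varphi\le\min(T,\ \tau+Tw^2\sigma).$$
By (13) and (12),
$$\mathbb E[\varphi;|X|\le\delta]\le2\delta\,\mathbb E\Big[\varphi\sup_{[-w,w]}\pi_\sigma\Big]\lesssim\frac\delta w\,\mathbb E\tau+\frac w\delta\,\mathbb E[\sigma;|X|\le w].$$
Thus $Q_k(\delta)\lesssim\delta/w+(w/\delta)Q_{k-1}(w)$. Since $(1-\nu_k)(1+\nu_{k-1})=1+\nu_k$, the induction is complete.

Now let $h$ be the derivative of $\Theta(x/\delta)$, where $\Theta$ is an even smooth function supported in $[-1,1]$ with $\Theta(0)=1$. Put $\sigma=\tau\wedge T$. Integration by parts gives
$$H_\sigma=-\mathbb E[\Theta(X/\delta)S_\sigma\mid\mathcal F_\sigma].$$
Using (12) on $\{\tau\le T\}$, and $h^2\lesssim T\,1_{[-\delta,\delta]}$ on $\{\tau>T\}$, we get
$$\mathbb EH_\tau^2\lesssim\mathbb E[\sigma;|X|\le\delta]\lesssim\delta^{\nu_k}\mathbb E\tau.$$
Moreover, $\|h\|_\beta\lesssim\delta^{-s}$ and $\int_{-\infty}^0f_0h\to f_0(0)$. Apply Lemma 4 with $\vartheta_0=c\delta^s$ and $\delta=N^{-1/(2s+\nu_k)}$. ∎

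For Theorem 2.3 we need the optimal stopping rule.

**Lemma 5** Let $A\ge2$ be an integer. There is a randomized rule that observes $n\le A$ independent $N(u,1)$ variables $G_1,G_2,\dots$ in sequence and returns a bounded $\Gamma$ with
$$\mathbb E_u\Gamma=K(\sqrt Au)-K(u).$$
If $|G_1|\ge a$, then $\Gamma=0$ and $n=1$. As $A\to\infty$,
$$\int\mathbb E_u\Gamma^2du\le(1+o(1))\frac{a^2\log A}{4\kappa},\qquad\int u^2\mathbb E_u\Gamma^2du=O(1),\qquad\int\mathbb E_u(n-1)\,du\le\kappa(1+\log A).$$

**Proof.** Interpolate the partial sums by independent Brownian bridges. This gives a Brownian motion $W$ with drift $u$. Keep the path with probability $\Psi(W_1)1\{|W_1|<a\}$, and call this event $E$. Put
$$\tau=A\wedge\inf\{t\ge1:|W_t|\ge a\sqrt t\},\qquad\Gamma=1_E\,(W_\tau-W_1)/(2\kappa).$$

The function $(2\pi)^{-1/2}t^{-1}D'(x/\sqrt t)$ solves the heat equation, because $D'''+xD''+2D'=0$. It vanishes at $x=\pm a\sqrt t$ and equals $\phi\Psi$ at $t=1$. Hence, for $u=0$ and $1\le t<A$, it is the density of $W_t$ on $E\cap\{\tau>t\}$. Multiplying by the likelihood ratio $e^{ux-u^2t/2}$ and integrating gives
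$$\mathbb P_u(E,\tau>t)=t^{-1/2}\int_{-a}^a\Psi(y)\phi(u\sqrt t-y)\,dy=\kappa t^{-1/2}K'(u\sqrt t).$$
By Wald's identity,
$$\mathbb E_u\Gamma=\frac u2\int_1^At^{-1/2}K'(u\sqrt t)\,dt=K(\sqrt Au)-K(u).$$
The same formula for the survival probability gives
$$\int\mathbb P_u(E)\,du=\kappa,\qquad\int\mathbb E_u[\tau;E]\,du=\kappa(1+\log A),\qquad\int u^2\mathbb E_u[\tau;E]\,du\le2\kappa\,\mathbb EV^2.$$
The remaining assertions follow from $2\kappa|\Gamma|\le a(\sqrt\tau+1)1_E$ and $n-1\le\tau1_E$. ∎

**Proof of Theorem 2.3.** *Upper bounds.* On $\mathfrak F_{\beta,C}$, use sequential pair trials with equal budgets at the $O(\log N)$ levels up to $r\asymp N^{1/s}$. By (4) and (5), the risk is $\lesssim N^{-1/2}\log N$.

On $\mathfrak G_{\beta,C}$ we have $f_X\le M$. Fix $\epsilon>0$ and take $\lambda=(1+\epsilon)/I_\zeta$. Choose $B$, then $A$, and then $r_0$ large.

Given a centre $z$ and $r\ge r_0$, screen an $X$-subject by Lemma 2(b). If it survives, apply Lemma 5 to the values $G_i-\sqrt rz$ from successive $r$-readings, and return $\Pi\Gamma\prod_{i\le n}\omega_i$. Each weight has mean one, so unused weights may be inserted in the product. By Lemma 1, the mean of the output is
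$$\int\big[K(\sqrt{Ar}(x-z))-K(\sqrt r(x-z))\big]f_X(x)\,dx.\tag{14}$$

The three integrals of Lemma 5, computed with the actual errors $e_i$, converge to their normal values as $r\to\infty$. Indeed, for given $e_1,\dots,e_A$, each integral over $u$ is $O_A(1+e_1^2)$, and Lemma 1 provides convergence in total variation and bounded moments. By Lemma 2(b), the second moment and the expected cost of this trial are therefore at most
$$(1+\epsilon)\frac M{\sqrt r}\,\frac{a^2\log A}{4\kappa}\qquad\text{and}\qquad(1+\epsilon)\lambda M\sqrt r\,\kappa\log A.$$

Now obtain $z$ from a $Y$-subject, by dividing an $Ar$-reading by $\sqrt{Ar}$. Average $\lceil\sqrt r\log r\rceil$ trials at this centre, and multiply by the weight of the $Y$-reading.

The bracket in (14) is odd in $x-z$, and $f_X$ is Hölder of order $\beta'=\min(2\beta,1)$. Hence the square of (14) is $O_A(r^{-1-\beta'})$. This is negligible compared with the variance bound for the average, which has order $1/(r\log r)$. The cost $O(Ar)$ of the centre is negligible compared with $r\log r$. For this group of trials, therefore,
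$$\text{variance}\times\text{expected cost}\le(1+O(\epsilon))\frac{a^2M^2\log^2A}{4I_\zeta}.\tag{15}$$

The mean of the group is
$$\mathbb E\big[K(\sqrt{Ar}Z+\xi)-K(\sqrt rZ+\xi/\sqrt A)\big].$$
It differs from $\theta_r-\theta_{Ar}$ by two terms with profiles $\mathbb EK(u+v\xi)-K(u)$, where $v\le1$. These profiles are admissible uniformly in $v$. We estimate the two terms by pair trials, for which the constant in (5) does not depend on $A$.

Use the levels $r=r_0A^j$ for $0\le j<\ell$, where $\ell$ is the largest integer with $T:=r_0A^\ell\le N^{1/s}$. Thus $\ell\sim\log N/(s\log A)$. Divide $(1-3\epsilon)N$ measurements equally among the levels for the groups, and $\epsilon N$ equally among the corrections. Spend $\epsilon N$ on $\theta_{r_0}$ and $\theta_T^*-\theta_T$. The resulting estimator is unbiased for $\theta_T^*$. By (4) and (15),
$$\limsup_{N\to\infty}\frac N{\log^2N}R_\infty(N,\mathfrak G_{\beta,C})^2\le(1+O(\epsilon))\frac{a^2M^2}{4s^2I_\zeta}+O\Big(\frac1{\epsilon\log^2A}\Big).$$
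Let $A\to\infty$ and then $\epsilon\to0$.

*Lower bound.* Put $I=I_\zeta$, fix $0<c<1/2$, and define
$$h(x)=\frac12\int_{N^{c/s}}^{N^{(1-c)/s}}xe^{-vx^2/2}\,dv.$$
Direct integration gives
$$\|h\|_\infty\lesssim\|h\|_\beta\lesssim N^{(1-c)/2},\qquad\int_{-\infty}^0f_0h\sim-\frac{(1-2c)f_0(0)}{2s}\log N.$$
We may take $\vartheta_0=N^{-1/2+c/4}$ in Lemma 4, with $\rho\to0$. It remains to prove that
$$\mathbb EH_\tau^2\le\big(I/a^2+o(1)\big)\mathbb E\tau\tag{16}$$
uniformly over bounded stopping times $\tau\ge1$.

For a density $p$ with Fisher information $j$, put $m_p(v)=\int xe^{-vx^2/2}p(x)\,dx$. Integration by parts, the Cauchy–Schwarz inequality and the bound $p\le\sqrt j$ give
$$|m_p(v)|\lesssim\min\big(v^{-1/2},\ j^{3/4}v^{-5/4}\big),\qquad\int_0^\infty|m_p|\lesssim\sqrt j.\tag{17}$$
Apply this to $p=\pi_t$. By (7) and dominated convergence,
$$\mathbb EH_t^2\to0\quad\text{as }N\to\infty,\text{ for each fixed }t.\tag{18}$$

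Next let $p$ be the posterior density of $\sqrt{I\tau}X$. Put $y=\sqrt{I\tau}\mu_\tau$, with $\mu_t$ from (3), and let $p_0=\phi(\cdot-y)$. A change of variables shows that $|H_\tau|\le\frac12\sqrt{I\tau}\int_0^\infty|m_p|$. For the normal density,
$$m_{p_0}(v)=y(1+v)^{-3/2}e^{-vy^2/(2+2v)},\qquad\frac12\int_0^\infty|m_{p_0}|=|D(y)|\le\frac1a.$$

To compare $p$ with $p_0$, put $\mathcal D^2=\int(p'/p+x-y)^2p\,dx$. Expanding the square shows that $j\le2+\mathcal D^2$. For bounded $\varphi$, Stein's equation
$$F'-(x-y)F=\varphi-\int\varphi p_0$$
has a Lipschitz solution with $\|F\|_\infty\le\sqrt{2\pi}\|\varphi\|_\infty$ [5, Lemma 2.4]. Integrating the equation against $p$ gives $|\int\varphi(p-p_0)|\lesssim\|\varphi\|_\infty\mathcal D$. Together with (17), this yields
$$\int_0^\infty|m_p-m_{p_0}|\lesssim\int_0^\infty\min\big((\mathcal D\wedge1)v^{-1/2},(1+j)^{3/4}v^{-5/4}\big)dv\lesssim\mathcal D^{1/3}+\mathcal D.$$
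Consequently, for each $\epsilon>0$ there is a constant $C_\epsilon$, independent of $\tilde\psi$, such that
$$H_\tau^2\le I\tau\big(a^{-2}+\epsilon+C_\epsilon\mathcal D^2\big).\tag{19}$$

By (3) and (7),
$$I\tau\mathcal D^2=\mathbb E\Big[\Big(S_0+\sum_{i\le\tau}(\psi-I\tilde\psi)(\zeta_i)-I\varrho_\tau\Big)^2\ \Big|\ \mathcal F_\tau\Big].$$
Fix $\epsilon'>0$, and choose $\tilde\psi$ with $\mathbb E(\psi-I\tilde\psi)(\zeta)^2\le\epsilon'$. By Wald's identity, the sum has second moment at most $\epsilon'\mathbb E\tau$. For large $t_0$, the moment bounds in (3) give
$$\mathbb E[S_0^2+\varrho_\tau^2;\tau>t_0]\le2\epsilon'\mathbb E\tau+\mathbb E(S_0^2-\epsilon't_0)_++\sum_{t>t_0}\mathbb E(\varrho_t^2-\epsilon't)_+\le3\epsilon'\mathbb E\tau.$$
Use (19) on $\{\tau>t_0\}$ and (18) on $\{\tau\le t_0\}$. Letting $N\to\infty$, then $\epsilon'\to0$, and then $\epsilon\to0$, we obtain (16).

Lemma 4 now gives
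$$\liminf_{N\to\infty}\frac{\sqrt N}{\log N}R_\infty(N,\mathfrak G_{\beta,C})\ge\frac{(1-2c)\,a\,f_0(0)}{2s\sqrt I}.$$
Let $c\to0$ and $f_0(0)\to M$. The same lower bound holds on the larger class $\mathfrak F_{\beta,C}$. ∎

## REFERENCES

[1] D. Bamber, The area above the ordinal dominance graph and the area below the receiver operating characteristic graph, *Journal of Mathematical Psychology*, vol. 12, pp. 387–415, 1975.

[2] P. J. Bickel and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, vol. 50, pp. 381–393, 1988.

[3] L. Breiman, First exit times from a square root boundary, *Proceedings of the Fifth Berkeley Symposium*, vol. II, part 2, pp. 9–16, 1967.

[4] M. Broadie, Y. Du, and C. C. Moallemi, Efficient risk estimation via nested sequential simulation, *Management Science*, vol. 57, pp. 1172–1194, 2011.

[5] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.

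[6] M. Coffin and S. Sukhatme, Receiver operating characteristic studies and measurement errors, *Biometrics*, vol. 53, pp. 823–837, 1997.

[7] I. Dattner, Deconvolution of P(X<Y) with supersmooth error distributions, *Statistics and Probability Letters*, vol. 83, pp. 1880–1887, 2013.

[8] I. Dattner, A. Goldenshluger, and A. Juditsky, On deconvolution of distribution functions, *Annals of Statistics*, vol. 39, pp. 2477–2501, 2011.

[9] B. Davis, On the $L^p$ norms of stochastic integrals and other martingales, *Duke Mathematical Journal*, vol. 43, pp. 697–704, 1976.

[10] M. B. Giles and A.-L. Haji-Ali, Multilevel nested simulation for efficient risk estimation, *SIAM/ASA Journal on Uncertainty Quantification*, vol. 7, pp. 497–525, 2019.

[11] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, vol. 1, pp. 59–79, 1995.

[12] M. B. Gordy and S. Juneja, Nested simulation in portfolio risk measurement, *Management Science*, vol. 56, pp. 1833–1848, 2010.

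[13] S. Kotz, Y. Lumelskii, and M. Pensky, *The Stress-Strength Model and its Generalizations*, World Scientific, 2003.

[14] J. C. H. Lee and P. Valiant, Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins, *Proceedings of SODA*, 2021.

[15] V. Lemaire and G. Pagès, Multilevel Richardson–Romberg extrapolation, *Bernoulli*, vol. 23, pp. 2643–2692, 2017.

[16] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, Batched bandit problems, *Annals of Statistics*, vol. 44, pp. 660–681, 2016.

[17] C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Operations Research*, vol. 63, pp. 1026–1043, 2015.

[18] D. D. Trong and T. T. Q. Nguyen, Nonparametric estimation of P(X<Y) with Laplace error densities, 2021.

[19] D. D. Trong, T. T. Q. Nguyen, and C. X. Phuong, Deconvolution of P(X<Y) with compactly supported error densities, *Statistics and Probability Letters*, vol. 123, pp. 171–176, 2017.

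[20] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, Beyond the best: estimating distribution functionals in infinite-armed bandits, *NeurIPS*, 2022.

[21] Adaptive sampling and minimax inference for quantum link fidelity across sessions, arXiv:2612.41514.

[22] Where curvature matters in adaptive estimation of nested expectations, arXiv:2612.50848.

[23] Replication counts for estimating a distribution of means, arXiv:2612.50815.
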